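# Learning Wildcard-Free Tree Patterns from Uniquely Labeled Undirected Graphs with Few Negative Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohen and Weiss showed that it is NP-complete to decide whether some tree pattern injectively matches all positive and no negative example graphs. This holds even if the graphs are undirected and uniquely labeled, and patterns have no wildcards. This paper asks how many negative examples it takes for the hardness to appear.

For this setting, with or without descendant edges, we give two randomized polynomial-space algorithms. Given $k$ negative examples and $n$ output nodes, the first finds a *minimal* pattern in time $2^{n+k}\cdot\mathrm{poly}$. The second decides satisfiability, and finds a pattern of at most three times the minimal size, in time $4^k\cdot\mathrm{poly}$ for arbitrary $n$. The number of positive examples and the size of the pattern are unrestricted. When descendant edges are prohibited, neither factor of $2^n\cdot 2^k$ can be improved exponentially under the randomized Set Cover Conjecture, and the directed problem is NP-complete with one negative example.

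The algorithms rest on a nonlinear form of Kirchhoff's theorem in characteristic two. It also gives a randomized algorithm that finds two disjoint connected subgraphs containing given vertex sets $Z_1,Z_2$ of an undirected graph in time $2^{|Z_1|+|Z_2|}\cdot\mathrm{poly}$.

**Keywords and phrases** tree patterns, learning, negative examples, Steiner trees, matrix-tree theorem

## 1 Introduction

Tree patterns are a simple way to query node-labeled graphs. A user who cannot write the right pattern can often point to graphs in which it should match, and to graphs in which it should not. Cohen and Weiss [8] studied how hard it is to infer a pattern from such examples. In their model every leaf of a pattern is an output node, so a pattern describes only how its outputs are connected.

The friendliest setting in [8] has uniquely labeled examples and patterns without wildcards. If all examples are positive, a pattern can be learned in polynomial time. If negative examples are allowed and embeddings must be injective, the problem is NP-complete [8, Theorem 13]. The latter result places no bound on the number of negative examples, whereas a user may well reject only a handful of answers. In this paper we ask what each negative example costs.

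▶ **Example 1.** Let $g_1$ be the undirected graph in which *Author*, *Reviewer* and *Editor* are adjacent to *Paper*, and *Paper*, *Grant* and *Agency* form a triangle. Let $g_2$ be $g_1$ without the edge *Grant–Agency*. The outputs are *Author*, *Reviewer* and *Editor*. If $g_1$ is positive and there are no other examples, the star centered at *Paper* is a minimal pattern.

Now mark $g_2$ as negative. A pattern without wildcards or descendant edges must then use the edge *Grant–Agency*. It cannot stop there, because its leaves must be outputs. It cannot return to *Paper*, because the embedding must be injective. So no pattern exists. If we add the edge *Agency–Editor* to both graphs, then there is a pattern, which reaches *Editor* by a detour through *Grant* and *Agency*.

Thus every negative example may force a detour, and the detours must fit together into one tree. In graph terms, we need a smallest tree that contains $n$ terminals, has no other leaves, and meets $k$ given edge sets. For $k=0$ this is the Steiner tree problem. For $n=2$ it is the problem of finding a shortest simple path through specified elements. Both have single-exponential algorithms, by different methods. To our knowledge, their common generalization was not known to be fixed-parameter tractable.

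The main contribution of this paper is a randomized algorithm for this generalization with running time $2^{n+k}\cdot\mathrm{poly}$. Hence, for undirected, uniquely labeled examples and wildcard-free patterns, a negative example costs a factor of two in minimal learning. In the same setting, logarithmically many negative examples leave satisfiability and learning in randomized polynomial time, however many outputs there are. Table 1 summarizes these results and their limits.

## 2 Related Work

Earlier work relevant to this paper concerns learning queries, finding trees and paths through given elements, and counting forests. We take these in turn.

**Learning Queries from Examples.** Patterns have been learned from tree examples in [7, 19], and conjunctive queries from relational examples in [5]. Our model and problems are those of [8]. That paper solves minimal learning for uniquely labeled positive examples, wildcard-free patterns and constant $n$, using Steiner trees [8, Theorem 20]. With negative examples, its only tractable injective case bounds the size of the pattern [8, Theorem 11].

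**Trees and Paths through Given Elements.** Steiner trees on $n$ terminals can be found in time $3^n\cdot\mathrm{poly}$ [11]. In unweighted graphs, time $2^n\cdot\mathrm{poly}$ suffices [2], even with polynomial space [16]. These algorithms let parts of a solution overlap, since overlaps can be removed afterwards. As Example 1 shows, this fails once a solution has to meet given edge sets.

Björklund, Husfeldt and Taslaman [3] found shortest cycles through $k$ specified elements in randomized time $2^k\cdot\mathrm{poly}$. Wahlström [20] recast the method with determinants. Fomin et al. [13] and Eiben, Koana and Wahlström [12] extended it to colored paths and to disjoint paths between two vertex sets. These are the closest results to ours, and we claim no novelty for $n=2$. From [12, 20] we take the idea of enumerating solutions multiplied by squares, and then using a sieve that ignores squares. What we add is a way to compute such an enumeration for trees, whose branching vertices are not known in advance. Our lower bounds are adaptations of those for colored paths [13] and Steiner trees [9].

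One can also guess the branching vertices and an edge from each set, and then look for disjoint paths [17]. Zhao and Xiao [22] find $s$ disjoint paths of minimum total length in a graph of size $N$ in time $N^{2^{O(s^2)}}$. This gives minimal learning in polynomial time for fixed $n+k$, but the degree of the polynomial grows with $n+k$. Moreover, their problem is W[1]-hard in $s$ [22].

**Counting Forests.** The linear part of our forest identity is classical, and is covered by the all-minors matrix-tree theorem [6]. Our proof combines the representation of forests by square-zero variables, as in [4], with the summation over cuts used in Cut&Count [10]. Weighting a subtree by the determinant of the rest of the graph is familiar from Wilson's algorithm [21]. We have not seen the nonlinear identity elsewhere.

## 3 Definitions

This section recalls the model of [8] and fixes notation.

**Graphs and Examples.** A *dataset* $\Delta=(G,\bar l)$ consists of a set $G$ of node-labeled graphs, each marked positive or negative, and a tuple $\bar l=(l_1,\dots,l_n)$ of distinct *distinguished labels*. It is *uniquely labeled* if no label occurs twice in one graph. We write $k$ for the number of negative examples, and $\mathrm{poly}$ for a polynomial in the input size whose degree is an absolute constant. To exclude trivial cases, we assume that $n\ge2$ and that some example is positive.

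**Tree Patterns.** A *pattern* is a labeled tree with a tuple $(o_1,\dots,o_n)$ of *output nodes* that includes all its leaves. Each edge is a *child* edge or a *descendant* edge. For directed datasets the tree is rooted, with edges directed away from the root. The model of [8] also has a wildcard label, which our patterns do not use.

**Embeddings.** An *embedding* of a pattern in a graph is a label-preserving map on nodes. It must send the ends of a child edge to the ends of an edge, and the ends of a descendant edge to the ends of a nonempty path, respecting any directions. A pattern *matches* a graph if it has an injective embedding that sends each $o_i$ to a node labeled $l_i$. It *injectively satisfies* $\Delta$ if it matches every positive example and no negative example.

**Problems of Interest.** *Injective satisfiability* asks whether such a pattern exists, and *injective learning* asks for one. *Minimal injective learning* asks for one with the fewest nodes. Each problem has a version that allows descendant edges and a version that prohibits them.

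**Subtrees and Products.** Multigraphs are undirected and have no loops. For a nonempty vertex set $S$, an *$S$-tree* is a subtree that contains $S$ and has all its leaves in $S$. If $|S|=1$, it is a single vertex. We identify a tree $\tau$ with its edge set when convenient, so $|\tau|$ is its number of edges.

For a family $(c_i)$ and an index set $J$, let $c^J=\prod_{i\in J}c_i$. For a family $(h_v)$ indexed by vertices and an edge $e=uv$, let $\delta_eh=h_u+h_v$. We write $[m]=\{1,\dots,m\}$, and $[y_1\cdots y_m]P$ for the coefficient of $y_1\cdots y_m$ in $P$. All rings are commutative and have characteristic two.

## 4 Trees with Prescribed Leaves

In this section we translate learning into a problem about subtrees, and solve that problem. Each statement is followed by its main idea. Complete proofs appear in the appendix.

**From Patterns to Subtrees.** Let $\Delta$ be undirected and uniquely labeled. A child edge between two distinct labels *holds* in an example if both labels occur there on adjacent nodes. A descendant edge holds if both occur in the same component.

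The *common graph* $K$ has as vertices the labels that occur in all positive examples. Its edges are those, of the allowed kinds, that hold in all positive examples. A child edge and a descendant edge may be parallel. Let $X_j$ be the set of edges of $K$ that do not hold in the $j$th negative example, and let $T=\{l_1,\dots,l_n\}$.

▶ **Proposition 2.** *Up to isomorphism, the wildcard-free patterns that injectively satisfy $\Delta$ are exactly the $T$-trees of $K$ that meet each of $X_1,\dots,X_k$.*

Intuitively, unique labels leave a pattern only one possible embedding, which can be checked edge by edge.

**A Forest Identity.** Let $H$ be a multigraph with vertex set $V\cup\{0\}$, where $0\notin V$. For $U\subseteq V$, let $\mathcal F(U)$ be the set of spanning forests of $H$ in which every component contains exactly one vertex of $U\cup\{0\}$. Thus $\mathcal F(\emptyset)$ is the set of spanning trees. Let $C_u(F)$ be the vertex set of the component of $u$ in $F$.

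▶ **Theorem 3.** *Let $B$ be a commutative ring of characteristic two. Let $c_e\in B$ for each edge $e$ of $H$, let $h_v\in B$ satisfy $h_v^2=0$ for each $v\in V$, and let $h_0=0$. Define*

$$Y_v=\prod_{e\ni v}(1+c_e\,\delta_eh)\qquad(v\in V).\tag{1}$$

*Then, for every $U\subseteq V$,*

$$\sum_{F\in\mathcal F(U)}c^F\prod_{u\in U}\bigl(1+Y^{C_u(F)}\bigr)=h^U\sum_{F\in\mathcal F(\emptyset)}c^F.\tag{2}$$

Think of $c_e$ as a conductance and $h_v$ as a potential. The linear terms of (1) are Kirchhoff's current law, and (1) imposes that law multiplicatively. We use the theorem by choosing $Y$ and solving (1) for $h$. A classical potential records which single vertices lie in the component of $u$. By (2), our $h_u$ records which *sets* of vertices lie there.

We next pass from forests to trees. Let $K=(V,E)$ be a multigraph, $A$ a ring and $m\ge1$. Choose $x_e\in A$ for $e\in E$, and $d_{iv}\in A$ for $i\in[m]$ and $v\in V$. Put

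$$B=A[y_1,\dots,y_m]/(y_1^2,\dots,y_m^2),\qquad Y_v=\prod_{i=1}^m(1+d_{iv}y_i),$$

and define $\Psi:B^V\to B^V$ by

$$\Psi(h)_v=1+h_v\sum_{e\ni v}x_e+Y_v\prod_{e\ni v}(1+x_e\,\delta_eh).\tag{3}$$

For $W\subseteq V$, let $D_W=\sum_Q(x^Q)^2$, where $Q$ ranges over the matchings of $K-W$, including the empty one. Fix $r\in V$. For $f:[m]\to V$, let $S_f=\{r,f(1),\dots,f(m)\}$ and $d^f=\prod_id_{i,f(i)}$.

▶ **Lemma 4.** *If $\Psi(h)=h$ and $h_v^2=0$ for all $v$, then*

$$D_\emptyset\cdot[y_1\cdots y_m]h_r=\sum_{f:[m]\to V}d^f\sum_{\tau\text{ an }S_f\text{-tree of }K}x^\tau D_{V(\tau)}.\tag{4}$$

The map $\Psi$ is local, and keeps no record of the vertices already used. Nevertheless, the sum in (4) ranges over actual subtrees. Their weights are disturbed only by the factors $D_W$, which depend on the squares $x_e^2$ alone.

**The Algorithm.** Suppose we are given $K$, a vertex $r$, vertex sets $T_1,\dots,T_m$ with $m\ge 1$, and edge sets $X_1,\dots,X_k$. A tree is *admissible* if it meets every $X_j$, and is an $S_f$-tree for some $f$ with $f(i)\in T_i$ for all $i$.

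▶ **Theorem 5.** *There is a randomized algorithm that runs in time $2^{m+k}\cdot\mathrm{poly}$ and polynomial space and, if an admissible tree exists, returns one with the fewest edges with probability at least $2/3$.*

We make every $x_e$ a multiple of a variable $z$ that counts edges. Modulo $z^{|V|}$, iterating (3) then reaches a fixed point in $|V|$ rounds. We mark the edges of $X_j$ by factors that square to $1$, so that the marks are visible in $x^\tau$ but not in $D_W$. It remains to extract one multilinear coefficient in $m+k$ variables.

Theorem 3 also has a consequence outside of learning.

▶ **Corollary 6.** *Let $Z_1,Z_2$ be disjoint nonempty vertex sets of a connected undirected graph. In randomized time $2^{|Z_1|+|Z_2|}\cdot\mathrm{poly}$, one can decide whether they lie in two vertex-disjoint connected subgraphs, and find such subgraphs.*

This problem is fixed-parameter tractable by graph minor theory [17]. The bound above was known for planar graphs, even for a version that minimizes the cut [1]. We know of no earlier single-exponential bound for general graphs.

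## 5 Datasets with Few Negative Examples

We now return to learning. In Table 1, "$//$" means that descendant edges are allowed, "$*$" that wildcards are allowed, and $\emptyset$ that neither is. Rows 1 and 2 are randomized. Rows 3 and 4 assume the Set Cover Conjecture for randomized algorithms.

**Table 1** Complexity of the injective problems, with $n$ distinguished labels and $k$ negative examples.

| | Features | Graphs | Labels | Problem | Conditions | Complexity |
|---|---|---|---|---|---|---|
| 1 | $\emptyset$, $\{//\}$ | undirected | unique | minimal learning | – | $2^{n+k}\cdot\mathrm{poly}$ (Thm. 7) |
| 2 | $\emptyset$, $\{//\}$ | undirected | unique | satisfiability, learning | – | $4^k\cdot\mathrm{poly}$ (Thm. 8) |
| 3 | $\emptyset$ | undirected | unique | satisfiability | $n=2$ | no $(2-\gamma)^k\cdot\mathrm{poly}$ (Thm. 9) |
| 4 | $\emptyset$ | undirected | unique | minimal learning | $k=0$ | no $(2-\gamma)^n\cdot\mathrm{poly}$ (Thm. 9) |
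| 5 | $\emptyset$ | directed | unique | satisfiability | $n=2$, $k=1$ | NPC (Thm. 10) |
| 6 | $\{*\}$ | either | unique | satisfiability | $n=2$, $k=0$ | NPC [8, Thm. 8] |
| 7 | $\emptyset$ | either | arbitrary | satisfiability | $n=2$, $k=0$ | NPC [8, Thm. 8] |

**Tractable Cases.** Both algorithms below check their answers, so they never return a pattern that fails to satisfy the dataset. Their success probability can be raised by repetition.

▶ **Theorem 7.** *Consider undirected, uniquely labeled datasets and wildcard-free patterns, with descendant edges allowed or prohibited. There is a randomized algorithm that runs in time $2^{n+k}\cdot\mathrm{poly}$ and polynomial space and, if the dataset is injectively satisfiable, returns a minimal injectively satisfying pattern with probability at least $2/3$.*

This is Theorem 5 with singleton sets $T_i$. Larger sets let us remove the dependence on $n$.

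▶ **Theorem 8.** *In the setting of Theorem 7, there is a randomized algorithm that runs in time $4^k\cdot\mathrm{poly}$ and polynomial space. If the dataset is injectively satisfiable, then with probability at least $2/3$ it returns an injectively satisfying pattern with at most three times as many nodes as a minimal one.*

Intuitively, each negative example is rejected on the path from $l_1$ to a single output. So at most $k+1$ outputs matter, and Theorem 5 chooses them for us. The others are attached afterwards.

**Intractable Cases.** The Set Cover Conjecture [9], taken to include randomized algorithms, implies that Set Cover on $u$ elements has no algorithm with running time $(2-\gamma)^u\cdot\mathrm{poly}$ for any $\gamma>0$.

▶ **Theorem 9.** *Assume this conjecture. Consider undirected, uniquely labeled datasets with one positive example, and patterns with neither wildcards nor descendant edges. For every $0<\gamma<1$, no randomized algorithm solves*

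1. *injective satisfiability with $n=2$ in time $(2-\gamma)^k\cdot\mathrm{poly}$, or*
2. *minimal injective learning with $k=0$ in time $(2-\gamma)^n\cdot\mathrm{poly}$.*

The elements to be covered become negative examples in Case (1), and distinguished labels in Case (2). For directed graphs, hardness arrives with the first negative example.

▶ **Theorem 10.** *For directed, uniquely labeled datasets, and patterns with neither wildcards nor descendant edges, injective satisfiability is NP-complete even with one positive example, one negative example and two distinguished labels.*

Here the negative example forces a simple directed path through a given node.

## 6 Conclusion

For undirected, uniquely labeled examples and wildcard-free patterns, minimal injective learning takes randomized time $2^{n+k}\cdot\mathrm{poly}$. Thus a negative example costs no more than an output node, although it imposes a constraint that Steiner tree algorithms do not handle.

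Two questions remain open. First, for satisfiability with arbitrary $n$, our upper bound has base $4$ and our conditional lower bound has base $2$. Second, we do not know a deterministic fixed-parameter algorithm for minimal learning.

## A Proofs for Section 4

We use two standard facts.

- **Matrix-tree theorem** [6]. Delete from the weighted Laplacian of $H$ the rows and columns of $W\cup\{0\}$. The determinant of the remaining matrix is $\sum_{F\in\mathcal F(W)}c^F$.
- **Schwartz–Zippel lemma** [18]. A nonzero polynomial of degree $s$ over a finite field $\mathbb F$ vanishes at a uniformly random point with probability at most $s/|\mathbb F|$.

### Proof of Proposition 2

A pattern that matches a uniquely labeled graph has distinct labels, and its node $o_i$ has label $l_i$. Conversely, take a pattern with these two properties. The only possible embedding in an example sends each node to the node with the same label, and is injective. Since $n\ge2$, every pattern node lies on an edge. So the pattern matches the example if and only if all its edges hold there.

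Hence the patterns matching all positive examples are the subtrees of $K$ that contain $T$ and have all their leaves in $T$. Such a pattern fails to match the $j$th negative example exactly when it has an edge in $X_j$. ◀

### Proof of Theorem 3

Let $\Phi(U)$ be the left side of (2). We work in the ring $B[\theta_v:v\in V]/(\theta_v^2:v\in V)$ and put $\theta_0=0$. Let $\langle P\rangle\in B$ be the coefficient of $\theta^V$ in $P$. Let $\sigma$ range over $\mathbb F_2^V$, with $\sigma_0=0$. We need three observations.

**(a)** *For an edge set $F$, the value $\langle\theta^U\prod_{e\in F}\delta_e\theta\rangle$ is $1$ if $F\in\mathcal F(U)$, and $0$ otherwise.*

The value is zero unless $|U|+|F|=|V|$. In that case it is the permanent, and hence the determinant over $\mathbb F_2$, of the coefficient matrix of the $|V|$ linear forms. These forms are the incidence vectors, without coordinate $0$, of the edges of $F$ and of new edges $0u$ for $u\in U$. They are independent exactly when these edges form a spanning tree, that is, when $F\in\mathcal F(U)$.

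**(b)** *The substitution $\theta_v\mapsto\theta_v+h_v$ is a ring homomorphism that preserves $\langle\cdot\rangle$.*

It is well defined because $(\theta_v+h_v)^2=0$. It sends each monomial $\theta^J$ to $\theta^J$ plus terms of lower degree in $\theta$.

**(c)** *For an edge set $E'$, the sum $\sum_\sigma\prod_{e\in E'}\delta_e\sigma$ is $0$ if $(V\cup\{0\},E')$ is disconnected, and $1$ if it is a tree.*

The sum counts, modulo two, the $\sigma$ with $\delta_e\sigma=1$ for all $e\in E'$. In the first case, flipping $\sigma$ on a fixed component that avoids $0$ pairs up these solutions. In the second case there is exactly one solution.

We now compute $\Phi(U)$. Since $(\delta_eh)^2=0$, every factor in (1) squares to $1$. Therefore

$$\prod_{v:\,\sigma_v=1}Y_v=\prod_{e:\,\delta_e\sigma=1}(1+c_e\delta_eh).$$

For $F\in\mathcal F(U)$, the $\sigma$ with $\delta_e\sigma=0$ on all of $F$ are the indicator vectors of unions of components $C_u(F)$ with $u\in U$. Expanding the product over $U$ in (2) thus gives

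$$\Phi(U)=\sum_\sigma\Bigl(\sum_{\substack{F\in\mathcal F(U)\\ \delta_e\sigma=0\ \forall e\in F}}c^F\Bigr)\prod_{e:\,\delta_e\sigma=1}(1+c_e\delta_eh).$$

By (a), the inner sum equals $\langle\theta^U\prod_{e:\,\delta_e\sigma=0}(1+c_e\delta_e\theta)\rangle$. Hence

$$\Phi(U)=\sum_\sigma\Bigl\langle\theta^U\prod_e\bigl(1+c_e(1+\delta_e\sigma)\,\delta_e\theta+c_e\,\delta_e\sigma\,\delta_eh\bigr)\Bigr\rangle.$$

Apply the substitution (b). The factor of $e$ becomes

$$(1+c_e\delta_eh+c_e\delta_e\theta)+c_e\,\delta_e\sigma\,\delta_e\theta.$$

Expand the product, and let $E'$ be the set of edges that contribute the last term. Then

$$\Phi(U)=\sum_{E'}c^{E'}\Bigl(\sum_\sigma\prod_{e\in E'}\delta_e\sigma\Bigr)\Bigl\langle\prod_{e\in E'}\delta_e\theta\prod_{u\in U}(\theta_u+h_u)\prod_{e\notin E'}(1+c_e\delta_eh+c_e\delta_e\theta)\Bigr\rangle.$$

By (c), only sets $E'$ that connect $V\cup\{0\}$ contribute. If $|E'|>|V|$, then $\prod_{e\in E'}\delta_e\theta=0$. So only spanning trees remain. For these, the sum over $\sigma$ is $1$ by (c), and $\prod_{e\in E'}\delta_e\theta=\theta^V$ by (a). Since $\theta^V\theta_v=0$ for all $v$, we obtain

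$$\Phi(U)=h^U\sum_{E'\in\mathcal F(\emptyset)}c^{E'}\prod_{e\notin E'}(1+c_e\delta_eh).$$

The last sum does not depend on $U$. Taking $U=\emptyset$ shows that it equals $\Phi(\emptyset)=\sum_{F\in\mathcal F(\emptyset)}c^F$. ◀

### Proof of Lemma 4

Form $H$ from $K$ by adding a vertex $0$ adjacent to all of $V$. Give $e\in E$ the weight $c_e=x_e$, and give the edge $0v$ the weight $\lambda_v=1+\sum_{e\in E,\,e\ni v}x_e$. The equation $\Psi(h)=h$ says that

$$1+\lambda_vh_v=Y_v\prod_{e\in E,\,e\ni v}(1+x_e\delta_eh).$$

The product squares to $1$. Multiplying both sides by it gives (1) for $H$.

Let $M$ be the Laplacian of $H$ without row and column $0$. It is symmetric, its diagonal entries are $1$, and its other entries are $M_{uv}=\sum_{e=uv}x_e$. In the expansion of a principal minor, a permutation cancels against its inverse unless it is an involution. Also $M_{uv}^2=\sum_{e=uv}x_e^2$. So the matrix-tree theorem gives

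$$\sum_{F\in\mathcal F(W)}c^F=D_W\qquad(W\subseteq V).\tag{5}$$

For $C\subseteq V$ we have $Y^C=\prod_i\bigl(1+y_i\sum_{v\in C}d_{iv}\bigr)$. As $m\ge1$, it follows that

$$[y_1\cdots y_m](1+Y^C)=\sum_{f:[m]\to C}d^f.$$

Theorem 3 with $U=\{r\}$, together with (5), now yields

$$D_\emptyset\cdot[y_1\cdots y_m]h_r=\sum_{f:[m]\to V}d^f\sum_{\substack{F\in\mathcal F(\{r\})\\ S_f\subseteq C_r(F)}}c^F.$$

A forest $F$ in the inner sum contains exactly one $S_f$-tree $\tau$, namely the union of its paths from $S_f$ to $r$. This tree lies in $K$, since $0\notin C_r(F)$. Removing its edges from $F$ leaves a member of $\mathcal F(V(\tau))$. Conversely, the union of an $S_f$-tree $\tau$ of $K$ and a member of $\mathcal F(V(\tau))$ is a forest in the inner sum. These operations are inverse to each other. By (5), the inner sum is therefore $\sum_\tau x^\tau D_{V(\tau)}$. ◀

### Proof of Theorem 5

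Let $K=(V,E)$ and $N=|V|$. Let $\mathbb F$ be the smallest field of characteristic two with at least $3(|E|+1)(N+m+k)$ elements. Choose $a_e,b_e\in\mathbb F$ for $e\in E$, and $d_{iv}\in\mathbb F$ for $v\in T_i$, independently and uniformly. Put $d_{iv}=0$ for $v\notin T_i$. In the setting of Lemma 4, take

$$A=\mathbb F[z,\varepsilon_1,\dots,\varepsilon_k]/(z^N,\varepsilon_1^2,\dots,\varepsilon_k^2),\qquad x_e=z\,a_e\prod_{j:\,e\in X_j}(1+b_e\varepsilon_j).$$

*The fixed point.* Let $h^{(0)}=0$ and $h^{(t+1)}=\Psi(h^{(t)})$. By induction, every entry of $h^{(t)}$ lies in the ideal $(y_1,\dots,y_m)$. All elements of this ideal square to zero.

Every occurrence of $h$ in (3) is multiplied by some $x_e$, and hence by $z$. So $h\equiv h'\pmod{z^t}$ implies $\Psi(h)\equiv\Psi(h')\pmod{z^{t+1}}$. By induction, $h^{(t+1)}\equiv h^{(t)}\pmod{z^t}$. Thus $h=h^{(N)}$ is a fixed point, and Lemma 4 applies.

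*The test.* Since $x_e^2=z^2a_e^2$, each $D_W$ lies in $\mathbb F[z]/(z^N)$ and has constant term $1$. In particular, $D_\emptyset$ is invertible. Moreover,

$$x^\tau=z^{|\tau|}a^\tau\prod_{j=1}^k\Bigl(1+\varepsilon_j\sum_{e\in\tau\cap X_j}b_e\Bigr).$$

Let $P=[\varepsilon_1\cdots\varepsilon_k\,y_1\cdots y_m]h_r\in\mathbb F[z]/(z^N)$. By (4),

$$P=\sum_{(f,\tau)}z^{|\tau|}\,w(f,\tau)\,\frac{D_{V(\tau)}}{D_\emptyset},\qquad w(f,\tau)=d^fa^\tau\prod_{j=1}^k\ \sum_{e\in\tau\cap X_j}b_e.$$

Here the sum ranges over the pairs in which $f(i)\in T_i$ for all $i$, and $\tau$ is an $S_f$-tree meeting every $X_j$. All other pairs have weight zero.

If there is no admissible tree, then $P=0$. Otherwise, let $\ell<N$ be the least number of edges in one. Then $P$ has no term of degree below $\ell$, and its coefficient of $z^\ell$ is the sum of $w(f,\tau)$ over the pairs with $|\tau|=\ell$.

View this sum as a polynomial in $a,b,d$, of degree $\ell+m+k$. Each $w(f,\tau)$ is nonzero, being a product of nonzero polynomials. Different pairs have different monomials $d^fa^\tau$, so the sum is nonzero. By the Schwartz–Zippel lemma, the lowest degree of a term of $P$ is exactly $\ell$, except with probability at most $1/(3(|E|+1))$.

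*Computing $P$.* Let $q=m+k$. Consider the same $N$ iterations without the relations $y_i^2=\varepsilon_j^2=0$. They define a polynomial $\hat h_r$ in $q$ variables over $\mathbb F[z]/(z^N)$ whose image in $B$ is $h_r$. The coefficient of the product of all $q$ variables in $\hat h_r$ is thus $P$.

For a subset $J$ of these variables, substitute a new variable $s$ for those in $J$, and $0$ for the others. Let $P_J$ be the resulting coefficient of $s^q$ in $\hat h_r$. We can compute $P_J$ in polynomial time by running the iterations in $\mathbb F[z,s]/(z^N,s^{q+1})$. A monomial of degree $q$ with $q'$ distinct variables is counted $2^{q-q'}$ times in $\sum_JP_J$. This number is odd only for the product of all the variables. Hence $P=\sum_JP_J$, which takes time $2^q\cdot\mathrm{poly}$ and polynomial space.

*Finding the tree.* Run the test once. If $P=0$, report that there is no admissible tree. Otherwise let $\ell$ be the lowest degree found. Go through the edges in turn, and delete an edge if a fresh test on the graph without it still returns $\ell$.

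With probability at least $2/3$, all $|E|+1$ tests are correct. In that case the final graph has an admissible tree with $\ell$ edges, and every remaining edge lies in every such tree. So the remaining edges, together with $r$, form the required tree. ◀

### Proof of Corollary 6

Call the graph $H$. Choose a vertex of $Z_2$ as $0$, let $V$ be the set of the other vertices, and fix $r\in Z_1$. Put $Z=(Z_1\cup Z_2)\setminus\{0\}$. Choose the weights $c_e$ uniformly from a field $\mathbb F$ of characteristic two and polynomial size at least $6|V|$. Let $L$ be the Laplacian without row and column $0$, and let $\kappa=\det L$. If $\kappa=0$, answer no.

Let $B=\mathbb F[y_v:v\in Z]/(y_v^2:v\in Z)$, and let $I$ be the ideal generated by the variables. Put $y_v=0$ for $v\in V\setminus Z$, and $Y_v=1+y_v$. The right side of (1) is $1+(Lh)_v+R(h)_v$, where every monomial of $R$ has degree at least two in $h$. So (1) is equivalent to

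$$h=L^{-1}(y+R(h)).$$

The map on the right preserves $I^V$. On that set it turns congruence modulo $I^t$ into congruence modulo $I^{t+1}$. Since $I^{|Z|+1}=0$, iteration from $0$ reaches a solution $h\in I^V$ within $|Z|$ steps, and its entries square to zero. We evaluate $R$ through the product in (1). Multiplication in $B$ is subset convolution, which takes $O(2^{|Z|}|Z|^2)$ field operations [2].

By Theorem 3, for nonempty $S\subseteq Z$, the value $\kappa\,[y^S]h_r$ is the sum of $c^F$ over the $F\in\mathcal F(\{r\})$ with $S\subseteq C_r(F)$. Add these values over all $S$ with $Z_1\subseteq S\subseteq Z$. A forest with $Z_1\subseteq C_r(F)$ is counted $2^{|Z_2\cap C_r(F)|}$ times. So the total $\Gamma$ is the sum of $c^F$ over the two-component spanning forests with $Z_1$ in one component and $Z_2$ in the other. Answer yes if $\Gamma\ne0$.

Since $H$ is connected, such a forest exists exactly when the two subgraphs do: take spanning trees of the subgraphs, and attach the other vertices one at a time. In that case $\kappa\Gamma$ is a nonzero polynomial in $c$ of degree less than $2|V|$, so we answer yes with probability at least $2/3$. Otherwise we always answer no.

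To find the subgraphs, amplify the test by repetition. Then go through the edges, and contract an edge whenever this keeps $Z_1$ and $Z_2$ disjoint and the answer remains yes. Contraction does not increase $|Z_1|+|Z_2|$. While more than two vertices remain, some edge of a forest as above can be contracted. So repeating this step ends with two vertices, whose preimages induce the required subgraphs. ◀

## B Proofs for Section 5

### Proof of Theorem 7

Build $K$ and $X_1,\dots,X_k$ in polynomial time. If $T\not\subseteq V(K)$, the dataset is unsatisfiable. Otherwise apply Theorem 5 with $r=l_1$, $m=n-1$ and $T_i=\{l_{i+1}\}$. The admissible trees are the $T$-trees that meet every $X_j$. By Proposition 2, these are the satisfying patterns. Return the result if it is such a tree. ◀

### Proof of Theorem 8

If $T$ is not contained in one component of $K$, the dataset is unsatisfiable. Otherwise apply Theorem 5 with $r=l_1$, $m=\max(k,1)$ and $T_1=\dots=T_m=T$. This takes time $4^k\cdot\mathrm{poly}$. Answer "unsatisfiable" unless the result is a tree $\tau$ that contains $r$, meets every $X_j$, and has all its leaves in $T$.

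Next, compute in polynomial time a tree $\rho\subseteq K$ containing $T$ that has at most twice the minimum number of edges [15]. The graph $\tau\cup\rho$ is connected, since both trees contain $r$. Start from $\tau$. While some vertex of $T$ is missing, add a shortest path in $\tau\cup\rho$ from that vertex to the current tree. Each step leaves a tree with all its leaves in $T$. We end with a $T$-tree that meets every $X_j$ and has at most $|\tau|+|\rho|$ edges. By Proposition 2, it is a satisfying pattern.

Now suppose that the dataset is satisfiable, and let $\tau^*$ be a minimal pattern. For each $j$, pick $e_j\in\tau^*\cap X_j$, and a leaf $t_j$ of $\tau^*$ such that $e_j$ lies on the path from $r$ to $t_j$. All the $t_j$ are in $T$. So the union of $r$ and these paths is admissible, and it has at most $|\tau^*|$ edges. Hence, with probability at least $2/3$, we find an admissible $\tau$ with $|\tau|\le|\tau^*|$. Also $|\rho|\le2|\tau^*|$. The returned pattern then has at most $3|\tau^*|+1$ nodes, while $\tau^*$ has $|\tau^*|+1$. ◀

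### Proof of Theorem 9

Let $\mathcal S$ be a family of sets with union $[u]$, and let $1\le\beta\le|\mathcal S|$. We must decide whether at most $\beta$ of the sets cover $[u]$. In both constructions, every node is labeled by its own name.

(1) The positive example has nodes $v_0,\dots,v_\beta$. For each $i\in[\beta]$ and $S\in\mathcal S$, it also has a node $w_{i,S}$ adjacent to $v_{i-1}$ and $v_i$. The distinguished labels are $v_0$ and $v_\beta$. For $j\in[u]$, the $j$th negative example is obtained by deleting all edges $v_{i-1}w_{i,S}$ with $j\in S$.

The $T$-trees are the simple paths from $v_0$ to $v_\beta$, and these correspond to choices of one set for each $i$. A path meets $X_j$ exactly when a chosen set contains $j$. By Proposition 2, the dataset is satisfiable if and only if the cover exists. Here $k=u$.

(2) The only example is positive. It has a node $r$, a node for each set, and a node for each element. Each set is adjacent to $r$ and to its elements. Let $T=\{r\}\cup[u]$, so that $n=u+1$.

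The set nodes of any $T$-tree form a cover. Conversely, given a minimum cover, join its sets to $r$, and join each element to one of these sets that contains it. By minimality no set is a leaf, so this is a $T$-tree. Hence a minimal pattern has at most $1+u+\beta$ nodes if and only if the cover exists.

In either case, the assumed algorithm would solve Set Cover in time $(2-\gamma)^u\cdot\mathrm{poly}$. ◀

### Proof of Theorem 10

Membership in NP is part of [8, Theorem 13]. For hardness, recall that it is NP-hard to decide whether a directed graph with distinct nodes $s_1,t_1,s_2,t_2$ has node-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$ [14].

Given such a graph, add nodes $a,w,b$ and edges $a\to s_1$, $t_1\to w$, $w\to s_2$ and $t_2\to b$. Label each node by its name. This is the positive example. The negative example is the same graph without $w$, and the distinguished labels are $a$ and $b$.

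A pattern that matches the positive example is a rooted subtree of it containing $a$ and $b$. Since $a$ has no incoming edge, it is the root. Every childless node is an output, so $b$ is the only one. Thus the pattern is a simple directed path from $a$ to $b$, and every such path is a matching pattern. It fails to match the negative example exactly when it visits $w$. Such a path exists if and only if the two disjoint paths do. ◀
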